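# Flexible Error Priors Can Cost the Root-n Rate in Bayesian Semiparametric Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric priors on the conditional error density of a regression have been proposed as a way to improve on least squares. We show that they can do worse by a power of the sample size. We consider priors with bounded coefficients, a uniformly bounded error moment of order above two, and some mass on densities with a Gaussian lower bound. For all such priors, an identity links the bias of the posterior mean to the derivative of the cumulative Kullback-Leibler risk along the least favorable path.

Two results follow. First, suppose the prior is chosen without reference to the regressor and has small risk at one non-normal error law with Gaussian-type tails. Then its worst-case bias over $\beta$-Hölder regressors on $[0,1]^d$ exceeds $n^{-1/2}$ by a power of $n$, along a sequence of sample sizes, whenever $\beta<d/2$. Second, consider simple linear regression with the smoothly mixing prior of Pelenis (2012), with bounded kernel parameters, gamma precisions and a geometric number of components. The same loss occurs for generic data generating processes in the $\beta$-Hölder closure of the model when $\beta<5/2$. When $\beta<1$, the Bernstein-von Mises theorem generically fails, and the coverage of equal-tailed credible intervals tends to zero along a subsequence.

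**Keywords:** Bayesian semiparametrics, conditional moment restriction, posterior bias, redundancy, mixtures of experts

**JEL Classification:** C11, C14

## 1 Introduction

Under a conditional mean restriction, least squares converges at the rate $n^{-1/2}$ but wastes information when the errors are heteroscedastic. Robinson (1987) recovered this information by estimating the conditional variance, and so attained the bound of Chamberlain (1987). The natural Bayesian counterpart is to put a prior on all mean-zero conditional error densities. Pelenis (2012, 2014) constructed such priors from covariate dependent mixtures and studied their consistency. The 2012 paper voices the expectation that the posterior of the coefficients is asymptotically normal and correctly centered, and that it improves on least squares. Its simulations support this in terms of root mean squared error (RMSE). We show that in general the posterior mean does not even retain the rate of least squares.

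Existing efficiency theorems concern other constructions. Norets (2015) uses a normal likelihood with a nonparametric variance. Chae et al. (2019) assume symmetric errors that are independent of the covariates. Chib et al. (2022) use an exponentially tilted empirical likelihood. Walker (2026) leaves the conditional distribution unrestricted and defines the parameter by minimum distance. It is also known that flexible but covariate independent error models can converge to the wrong coefficients (Müller, 2013). Pelenis's models were designed to remove this misspecification.

Our main tool is an identity for the redundancy of a prior, that is, the cumulative Kullback-Leibler (KL) risk of its predictive densities (Clarke and Barron, 1990; Barron, 1998). Move the data generating process (DGP) along the least favorable path. Up to a controlled remainder, the posterior mean lags behind the true coefficient by the slope of the redundancy divided by the total information. A prior that finds one end of the path simple and the other end complicated must therefore be biased somewhere in between. For a normal mean this follows from Tweedie's formula (see Brown, 1971). Our version needs no conjugacy, prior density or approximation of the posterior. It turns crude prior mass bounds, like those used for contraction rates, into lower bounds on the bias.

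The first application covers all priors that meet mild tail conditions and are not tailored to the regressor. If such a prior learns a single non-normal error law quickly, then it is polynomially worse than least squares for some regressors of smoothness below $d/2$. With three or more covariates this includes Lipschitz regression functions, the class allowed by Pelenis (2012). The second application shows that the regressor need not be rough. The smoothly mixing regression fails in simple linear regression, at fixed DGPs that satisfy the assumptions of Theorem 1 in that paper.

Bias in semiparametric posteriors has been exhibited for particular series, Gaussian process and histogram priors by Rivoirard and Rousseau (2012), Castillo (2012) and Castillo and Rousseau (2015). Rosa (2026) expresses it through a divergence of a smooth prior density. The closest results for arbitrary priors are those of Robins and Ritov (1997) and Ritov et al. (2014), from whom we borrow the idea of a random rough function that the prior cannot anticipate. In their sampling example this function drops out of the likelihood. Here it enters the likelihood, and the ordinary Bayesian normal regression handles it without difficulty. The failure is caused by learning the shape of the errors. Our use of Baire category follows Freedman (1965).

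Section 2 describes the model and the priors. Section 3 states the results, and Section 4 gives examples and limitations. All proofs are in the Appendix.

## 2 Restricted Moment Model

The observations $(y_i,x_i)$ are i.i.d., $x_i$ is uniform on $[0,1]^d$, and

$$y_i=w(x_i)'\theta+\epsilon_i,\qquad E[\epsilon_i|x_i]=0,$$

where $w$ is a known bounded function with values in $\mathbb R^p$. A prior $\Pi$ is placed on $(\theta,f)$, where $f(\epsilon|x)$ is the error density. Each pair gives a conditional density $q(y|x)=f(y-w(x)'\theta|x)$ and a law $Q$ of one observation.

Let $\hat\theta_n$ be the posterior mean and $\hat q_n$ the posterior predictive density after $n$ observations. Let $\bar Q_n=\int Q^n\,d\Pi$, with density $\bar q_n$. The *redundancy* at a DGP $P$ is

$$R_n(P)=d_{KL}(P^n,\bar Q_n)=\sum_{m=0}^{n-1}E\,d_{KL}(p,\hat q_m),$$

where $p$ is the density of $P$. It is nonnegative and nondecreasing in $n$.

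**Assumption A.** There are constants $M$ and $r>2$ such that:

1. $\Pi$-almost surely, $\|\theta\|\le M$, $\int\epsilon f(\epsilon|x)\,d\epsilon=0$ and $\int|\epsilon|^rf(\epsilon|x)\,d\epsilon\le M$ for all $x$.
2. $\Pi\{f(\epsilon|x)\ge M^{-1}e^{-M\epsilon^2}\text{ for all }\epsilon,x\}\ge 1/M$.

The moment bound slightly strengthens the variance bound in Theorem 3 of Pelenis (2012). We write $C^\beta$ for the usual Hölder space, which for integer $\beta$ consists of functions with bounded continuous derivatives up to order $\beta$.

### 2.1 Finite Smoothly Mixing Regression

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density. Pelenis's mean-zero kernel, with parameter $\xi=(\pi,\mu,\sigma_1,\sigma_2)$, is

$$f_2(\epsilon;\xi)=\pi\phi_{\sigma_1}(\epsilon-\mu)+(1-\pi)\phi_{\sigma_2}\Big(\epsilon+\frac{\mu\pi}{1-\pi}\Big).$$

The finite model is

$$f(\epsilon|x)=\sum_{j=1}^k\alpha_j(x)f_2(\epsilon;\xi_j),\qquad \alpha_j(x)=\frac{e^{\rho_j+\gamma_j'x}}{\sum_{l=1}^ke^{\rho_l+\gamma_l'x}}.\tag{1}$$

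To enforce the moment bound, we restrict $\xi$ to the open set $\Xi$ on which $0<\pi<1$, both component means lie in $(-\bar\mu,\bar\mu)$, and $\sigma_1,\sigma_2\in(0,\bar\sigma)$. The following are independent under the prior:

- $\theta$ has a positive continuous density on a compact box $\Theta$.
- $k$ is geometric on $\{1,2,\dots\}$.
- The pairs $(\rho_j,\gamma_j)$ are i.i.d. nondegenerate normal.
- The pairs $(\pi_j,\mu_j)$ are i.i.d. with a positive continuous density on their range.
- The scales are i.i.d. with a continuous density lying between $c\exp(-C\sigma^{-\zeta})$ and $C\exp(-c\sigma^{-\zeta})$ on $(0,\bar\sigma)$, for some $c,C,\zeta>0$.

Gamma priors on the precisions give $\zeta=2$. Apart from the truncations and the prior on $k$, this is the specification used in Pelenis's simulations.

### 2.2 Infinite Smoothly Mixing Regression

The infinite model replaces $\alpha_j(x)$ by the kernel stick-breaking weights of Dunson and Park (2008),

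$$V_je^{-\varphi\|x-\Gamma_j\|^2}\prod_{l<j}\big(1-V_le^{-\varphi\|x-\Gamma_l\|^2}\big),\qquad j\ge1.$$

The $V_j$ are i.i.d. beta, the $\Gamma_j$ are i.i.d., and $\varphi>0$ has any prior. These are independent of each other and of $\theta$ and the $\xi_j$, which are distributed as in Section 2.1.

## 3 Bias Properties

Call a mean-zero conditional density $f_0$ *regular* if

$$M^{-1}e^{-M\epsilon^2}\le f_0(\epsilon|x)\le Me^{-\epsilon^2/M}\quad\text{for all }\epsilon,x.\tag{2}$$

Fix a regular $f_0$, a coefficient $\theta_0$ and a unit vector $v$, and put $\theta_t=\theta_0+tv$. Define the DGP $P_t$ by

$$p_t(y|x)\propto f_0(y-w(x)'\theta_0|x)\,e^{\lambda_t(x)y},\tag{3}$$

where $\lambda_t(x)$ is chosen so that $E_t[y|x]=w(x)'\theta_t$. Every $P_t$ satisfies the moment restriction. With $\sigma_t^2(x)$ its conditional variance, the score of the path and Chamberlain's information are

$$S_t=\frac{w(x)'v\,(y-w(x)'\theta_t)}{\sigma_t^2(x)},\qquad I_t=E\,\frac{w(x)w(x)'}{\sigma_t^2(x)}.\tag{4}$$

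Thus (3) is the least favorable path in direction $v$. Write $R_n(t)=R_n(P_t)$ and $\Delta_m(t)=R_{m+1}(t)-R_m(t)$. Define the *lag* of the posterior mean by

$$b_m(t)=v'I_t\,(\theta_t-E_t\hat\theta_m).$$

**Theorem 1.** *Let Assumption A and (2) hold, with $\|\theta_0\|\le M$ and $\sup_x\|w(x)\|\le M$. There are $t_0>0$, $C_0\ge1$, $C$ and $n_0$, depending only on $(M,r)$, with the following properties.*

*(a) For $|t|<t_0$ and $n\ge1$,*

$$\frac1nR_n'(t)=b_{n-1}(t)+e_{n-1}(t),\qquad e_m(t)=E_t\iint S_t\Big(p_t\log\frac{p_t}{\hat q_m}-p_t+\hat q_m\Big)dy\,dx.\tag{5}$$

*For every $L\ge\max\{1,\log(m+1)\}$, the remainder satisfies $|e_m(t)|\le C_0\big(L\Delta_m(t)+L^{1-r}\big)$.*

*(b) For $n\ge n_0$ and $n^{-1}\le T\le(\log n)^{-2}$,*

$$\max_{n/2\le m\le n}\ \sup_{0\le t\le T}b_m(t)_+\ \ge\ \frac{R_{\lceil n/2\rceil}(T)-2R_n(0)}{2nT}-CT^{r-1}.\tag{6}$$

The identity rests on two facts. The derivative of the redundancy involves only the predictive density of one left-out observation. And since $S_t$ is linear in $y$, its integral against that density depends only on $\hat\theta_m$. In part (b), the remainder is absorbed by discarding observations at a suitable rate as $t$ increases.

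Inequality (6) is a necessary condition for root-$n$ estimation. If the bias is uniformly $O(n^{-1/2})$ along the path, then

$$R_{\lceil n/2\rceil}(T)\le2R_n(0)+O(T\sqrt n+nT^r).$$

A prior can therefore adapt to a simple DGP without bias only if it also adapts to the exponential tilts of that DGP. We now show that this is too much to ask of a prior chosen without reference to $w$.

For a regular density $g(\epsilon)$, let $G(\cdot\,;u)$ be obtained by tilting $g$ to have mean $u$ and then recentering at zero. If $f_0=g$, $p=1$ and $v=1$, the error density under $P_t$ is $G(\epsilon;tw(x))$. For $\beta>0$ put

$$\chi=\frac{d(r-2)}{d(r-2)+2\beta r},\qquad \kappa_1=\frac{2\beta(r-1)}{d(r-2)+2\beta r}.$$

For every $r>2$, we have $\kappa_1<1/2$ exactly when $\beta<d/2$.

**Theorem 2.** *Let $p=1$, and let $\Pi$ satisfy Assumption A and be the same for all regressors $w$. Suppose there are $\theta_0$ and a regular non-normal density $g$ such that the DGP $y=\theta_0w(x)+\epsilon$, $\epsilon|x\sim g$, has redundancy $o(n^\chi)$ uniformly over $w$ with values in $[1/2,3/2]$.*

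*Then there is $c>0$ with the following property. For every large $n$ there are a regressor $w$ with values in $[1/2,3/2]$ and $\|w\|_{C^\beta}\le2$, a number $t=t_n\to0$ and a sample size $m\in[n/2,n]$ such that, under*

$$y=(\theta_0+t)w(x)+\epsilon,\qquad \epsilon|x\sim G(\cdot\,;tw(x)),$$

*the posterior mean satisfies $\theta_0+t-E\hat\theta_m\ge c\,n^{-\kappa_1}$.*

Least squares is unbiased and has RMSE $O(n^{-1/2})$ uniformly over these DGPs. The intuition is that tilting changes the shape of a non-normal density. The errors under $P_t$ thus contain a copy of $w$, and the prior must pay to describe this copy even though $w$ is known.

**Corollary 1.** *Let $\Pi$ be the prior of Section 2.1 or 2.2 with $p=1$. Let $\theta_0$ be interior to $\Theta$ and let $g=f_2(\cdot\,;\xi_0)$, $\xi_0\in\Xi$, be non-normal. Then the conclusion of Theorem 2 holds with $\kappa_1$ replaced by any $\kappa>2\beta/(2\beta+d)$.*

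The regressor and the DGP in Theorem 2 vary with $n$. The next result has a fixed DGP and the regressor $w(x)=(1,x)'$, with $x\in[0,1]$ and $\theta=(\theta^{(1)},\theta^{(2)})'$.

Let $\mathcal F$ be the set of densities (1) with all $\xi_j\in\Xi$ and $\inf_{\epsilon,x}f(\epsilon|x)e^{|\epsilon|^3}>c_0$. Here $c_0>0$ is any constant small enough that $\mathcal F$ is not empty. Let $\mathcal D_\beta$ be the closure of $\mathcal F$ in $C^\beta(\mathbb R\times[0,1])$.

Members of $\mathcal D_\beta$ are bounded, positive, mean-zero conditional densities with sub-Gaussian tails. They satisfy the assumptions of Theorem 1 in Pelenis (2012), and least squares is root-$n$ consistent and asymptotically normal under each of them. Since $|\log f|\le C+|\epsilon|^3$ along a convergent sequence in $\mathcal F$, dominated convergence shows that they lie in the KL support of the prior. The model is thus correctly specified. Put

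$$\kappa_2=\frac{\beta}{\beta+2+\zeta}\quad(\beta\le1),\qquad \kappa_2=\frac{2\beta-1}{2\beta+1+\zeta}\quad(\beta\ge1).$$

Then $\kappa_2<1/2$ exactly when $\beta<(3+\zeta)/2$.

**Theorem 3.** *Let $\Pi$ be the prior of Section 2.1, let $w(x)=(1,x)'$, and let $\beta>0$. For all $(\theta_\circ,f_\circ)$ in a dense $G_\delta$ subset of $\Theta\times\mathcal D_\beta$, and all $\kappa>\kappa_2$:*

*(a) $\limsup_n n^\kappa\|E\hat\theta_n-\theta_\circ\|=\infty$.*

*(b) If $\beta<1$, then $\liminf_nE\,\Pi\big(\theta^{(2)}\ge\theta_\circ^{(2)}-n^{-\kappa}\,\big|\,\text{data}\big)=0$.*

In case (b), along a subsequence, the posterior of the slope lies below the truth by a polynomial multiple of $n^{-1/2}$. No Bernstein-von Mises theorem centered at a root-$n$ consistent estimator can hold. The coverage of equal-tailed credible intervals of any fixed level tends to zero along that subsequence.

The proof adds a faint comb of narrow peaks to the error density. Tilting changes the slope of the mean but barely moves the peaks, so in the residuals the peaks drift with $x$. The kernels in (1) do not move with $x$, and following the drift takes many more of them. The posterior saves these kernels by holding the slope back.

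## 4 Examples

*Case (i): two-point mixtures.* Suppose $\bar\mu>1$ and let $g=\frac12N(-1,\sigma^2)+\frac12N(1,\sigma^2)$ with $\sigma<\bar\sigma$. Then $G(\cdot\,;u)$ has component means $\pm1-\tanh\lambda$ and weights $(1\pm\tanh\lambda)/2$, where $u=\tanh\lambda+\sigma^2\lambda$. The error density in Corollary 1 is therefore a single kernel $f_2$ at each $x$. With Lipschitz regressors, both of Pelenis's priors have worst-case bias at least $n^{-\kappa}$, along a sequence of sample sizes, for every $\kappa>2/(2+d)$. This threshold is $2/5$ for three covariates and $1/5$ for eight.

*Case (ii): linear regression with gamma precisions.* Here $\zeta=2$. The exponent $\kappa_2$ is $3/7$ for twice continuously differentiable error densities and $1/5$ for continuously differentiable ones. Since RMSE is at least the bias, the posterior mean is generically worse than least squares by the main criterion of Pelenis's simulations.

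*Case (iii): normal errors.* Non-normality cannot be dropped from Theorem 2. Fix $f=\phi_1$ and give $\theta$ a uniform prior on an interval. All other hypotheses hold, and the posterior mean has RMSE $O(n^{-1/2})$. The normal law escapes because its tilts are translates. This complements the finding of Gourieroux et al. (1984) that parametric pseudo-likelihoods estimate the mean robustly only for linear exponential families.

We prove no matching upper bounds, so we do not claim that the exponents are optimal. Theorem 2 and Theorem 3(a) concern bias and RMSE, and do not by themselves exclude a normal approximation that holds in probability. That is excluded by Theorem 3(b). Theorem 3 does not cover the stick-breaking prior, and Theorem 2 does not cover priors that depend on $w$.

## 5 Appendix

### 5.1 Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. Unmarked integrals are over $(y,x)$. We use the standard inequality

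$$d_{KL}(P,Q)\ge P(A)\log\frac1{Q(A)}-\log2\quad\text{for every event }A.\tag{7}$$

*Proof.* (Theorem 1)

*The path.* For $|\lambda|\le1$, the density proportional to $f_0(\epsilon|x)e^{\lambda\epsilon}$ obeys the bounds (2) with a larger constant. Its variance therefore lies in $[c,C]$, and this variance is the derivative of its mean in $\lambda$. Hence $\lambda_t$ exists for $|t|<t_0$, with $|\lambda_t|\le C|t|$ and $\partial_t\lambda_t=w'v/\sigma_t^2$. This gives $\partial_t\log p_t=S_t$ and

$$|S_t|\le C(1+|y|),\qquad \|I_t\|\le C,\qquad d_{KL}(P_t,P_0)\le Ct^2.\tag{8}$$

*The identity.* Let $p_t^m$ be the density of $m$ observations and put $Z_m=\log(p_t^m/\bar q_m)$. By Assumption A,

$$\bar q_m\ge M^{-1}\exp\Big(-C\sum_{i\le m}(1+y_i^2)\Big).$$

Also $P_t(Z_m<-z)\le e^{-z}$, by Markov's inequality. Together these give $E_tZ_m^2\le C(m+1)^2$.

The density $p_t^n$ and its $t$-derivative are bounded by $C_n\exp(-c\sum y_i^2)$, uniformly in $t$. Moreover $(\log\bar q_n)_+\le\bar q_n$. We may therefore differentiate $R_n(t)=E_tZ_n$ under the integral. The score has mean zero and $Z_n$ is symmetric in the observations, so

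$$R_n'(t)=nE_t[S_t(y_n,x_n)Z_n].$$

Now $Z_n=Z_{n-1}+\log(p_t/\hat q_{n-1})(y_n|x_n)$, and $Z_{n-1}$ is independent of $(y_n,x_n)$. Consequently

$$R_n'(t)=nE_t\int S_t\,p_t\log\frac{p_t}{\hat q_{n-1}}.$$

Put $D_m=p_t\log(p_t/\hat q_m)-p_t+\hat q_m$. The predictive density $\hat q_m$ has conditional mean $w'\hat\theta_m$, so

$$\int S_t(p_t-\hat q_m)=v'I_t(\theta_t-\hat\theta_m).$$

Substituting $p_t\log(p_t/\hat q_m)=D_m+p_t-\hat q_m$ proves (5).

*The remainder.* We have $D_m\ge0$ and $E_t\int D_m=\Delta_m(t)$. By (8), the region $|y|\le L$ contributes at most $CL\Delta_m(t)$ to $|e_m(t)|$.

On $|y|>L$ use $D_m\le\hat q_m+p_t(\log(p_t/\hat q_m))_+$. The first term contributes at most $CL^{1-r}$, because $\hat q_m$ has a uniformly bounded $r$th moment. By Cauchy-Schwarz, the second contributes at most

$$\big(E_tS_t^2\,1\{|y|>L\}\big)^{1/2}\big(E_t(Z_{m+1}-Z_m)^2\big)^{1/2}\le C(m+1)e^{-cL^2}\le CL^{1-r}.$$

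The last step uses $m+1\le e^L$. This proves (a).

*Integration.* Put $L=1/(2C_0T)$, which exceeds $\log n$ for large $n$, and put $z(t)=e^{-C_0Lt}$. Let $N\sim\mathrm{Bin}(n,z)$ and $N'\sim\mathrm{Bin}(n-1,z)$. For any sequence $(h_m)$,

$$\partial_zE\,h_N=nE[h_{N'+1}-h_{N'}],\qquad E[Nh_{N-1}]=nzE\,h_{N'}.$$

Define $\Phi(t)=E\,R_N(t)$ with $z=z(t)$. By these formulas and part (a),

$$\Phi'(t)=nz\,E\big[b_{N'}+e_{N'}-C_0L\Delta_{N'}\big]\le nz\,E\,b_{N'}+nC_0L^{1-r}.$$

On $[0,T]$ we have $z\ge e^{-1/2}>0.6$. Hence $N$ and $N'$ fall below $n/2$ with probability at most $Ce^{-cn}\le CT^{r-1}$. Also $|b_m|\le C$.

Let $b^*$ be the left side of (6). We obtain $\Phi'\le n(b^*+CT^{r-1})$ on $[0,T]$. Finally, $\Phi(0)=R_n(0)$, and monotonicity of $R_m$ gives $\Phi(T)\ge\frac12R_{\lceil n/2\rceil}(T)$ for large $n$. Integrating over $[0,T]$ proves (6). $\square$

*Proof.* (Theorem 2)

*Regressors.* Let $1/s$ be an integer and divide $[0,1]^d$ into $K=s^{-d}$ cubes with lower corners $x^j$. Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals one on $[1/4,3/4]^d$. For $\tau\in\{-1,1\}^K$ let

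$$w_\tau(x)=1+c_1s^\beta\sum_{j=1}^K\tau_j\,\psi\big((x-x^j)/s\big).$$

For a small constant $c_1$, all $w_\tau$ take values in $[1/2,3/2]$ and have $C^\beta$ norm at most 2. On the middle cube $x^j+s[1/4,3/4]^d$, which we call plateau $j$, the regressor is the constant $1+c_1s^\beta\tau_j$.

Let $P_{t,\tau}$ be the path (3) with $f_0=g$, $v=1$ and $w=w_\tau$. Let $\bar Q_{m,\tau}$ be the corresponding prior predictive law, and put $n'=\lceil n/2\rceil$. We claim that there is a constant $C_1$ such that, for $s$ and $T$ small,

$$nT^2s^{2\beta+d}\ge C_1\quad\Longrightarrow\quad\max_\tau d_{KL}\big(P_{T,\tau}^{n'},\bar Q_{n',\tau}\big)\ge K/16.\tag{9}$$

*Recovering $\tau$ from the errors.* Let $\mathrm{cum}_l(u)$ be the $l$th cumulant of $G(\cdot\,;u)$. Since $g$ is not normal and has an analytic cumulant generating function, $\mathrm{cum}_{l+1}(0)\ne0$ for some $l\ge2$. The derivative $\mathrm{cum}_l'=\mathrm{cum}_{l+1}/\mathrm{cum}_2$ is then bounded away from zero near $u=0$. Suppose it is positive; otherwise reverse the sign of $\hat\tau_j$ below.

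With $\omega=e^{2\pi i/l}$, define

$$U(y_1,\dots,y_l)=l^{-1}\,\mathrm{Re}\Big(\sum_{j=1}^l\omega^jy_j\Big)^l.$$

This statistic is unchanged by a common shift of its arguments. For i.i.d. arguments it is unbiased for the $l$th cumulant, because all lower cumulants of the inner sum vanish (Good, 1975).

Divide the observations in plateau $j$ into disjoint groups of size $l$, in order of their indices, and average $U$ over the groups. Let $\hat\tau_j=1$ if the average exceeds $\mathrm{cum}_l(T)$. Let $\hat\tau_j=-1$ otherwise, including when there is no group.

Under $P_{T,\tau}$, the expectation of $U$ on plateau $j$ differs from $\mathrm{cum}_l(T)$ by at least $cTs^\beta$, in the direction $\tau_j$. Its variance is bounded. The number of observations on the plateau is binomial with mean at least $cns^d$. Applying Chebyshev's inequality first to this number and then to the average gives

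$$P_{T,\tau}(\hat\tau_j\ne\tau_j)\le\frac{C}{nT^2s^{2\beta+d}}\le\frac1{16}$$

if $C_1$ is large. Let $A_\tau$ be the event that $\hat\tau$ and $\tau$ differ in at most $K/4$ places. By Markov's inequality, $P_{T,\tau}^{n'}(A_\tau)\ge3/4$.

Under $\bar Q_{n',\tau}$ we have $y_i=\theta w_\tau(x_i)+\epsilon_i$, and the joint law of the $(x_i,\epsilon_i)$ does not depend on $\tau$. The term $\theta w_\tau$ is constant on each plateau, so $\hat\tau$ is a function of the $(x_i,\epsilon_i)$ alone. Its law is therefore the same for all $\tau$.

Averaging over uniformly distributed $\tau$ and using Hoeffding's inequality gives

$$2^{-K}\sum_\tau\bar Q_{n',\tau}(A_\tau)\le e^{-K/8}.$$

For some $\tau$, (7) then bounds the divergence below by $3K/32-\log2$. This proves (9).

*Choice of scales.* Put $T=c_2s^{2\beta/(r-2)}$, with $c_2$ to be fixed. For large $n$ we can choose $s$ so that $C_1\le nT^2s^{2\beta+d}\le2C_1$. Then $K\asymp n^\chi$, and $T$ lies in the range required by Theorem 1(b). By hypothesis $R_n(0)=o(K)$.

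For the $\tau$ supplied by (9), the right side of (6) is at least

$$\frac{K}{64nT}-CT^{r-1}\ge Ts^{2\beta}\Big(\frac1{128C_1}-Cc_2^{\,r-2}\Big).$$

Choose $c_2$ so that the bracket is positive. Since $Ts^{2\beta}\asymp n^{-\kappa_1}$ and $0<I_t\le C$, the result follows. $\square$

*Proof.* (Corollary 1)

The restriction to $\Xi$ gives Assumption A.1 for every $r$. Assumption A.2 holds because, with positive probability, $\xi_1$ is near $\xi_0$ and its weight is bounded below in $x$.

For the finite model, consider the event that $k=1$, $\|\xi_1-\xi_0\|\le1/n$ and $|\theta-\theta_0|\le1/n$. It has prior probability at least $n^{-C}$.

For the infinite model, choose $C'$ so that $\varphi\le C'$ and $\|\Gamma_1\|\le C'$ have positive probability. Require $|\theta-\theta_0|\le1/n$ and $\varphi\le C'$. For all $j\le C\log n$, require $V_j\ge1/2$, $\|\Gamma_j\|\le C'$ and $\|\xi_j-\xi_0\|\le1/n$. If $C$ is large, these components carry weight at least $1-1/n$ at every $x$. The event has probability at least $\exp(-C\log^2n)$.

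On either event, $q(y|x)\ge p_0(y|x)\exp(-C(1+y^2)/n)$, uniformly over the regressors considered. Restricting the integral that defines $\bar q_n$ to the event gives $R_n(0)\le C\log^2n$. Theorem 2 therefore applies for every $r$, and $\kappa_1\to2\beta/(2\beta+d)$ as $r\to\infty$. $\square$

*Proof.* (Theorem 3)

*Reduction to a density statement.* The space $\Theta\times\mathcal D_\beta$ is complete. Convergence in it implies $L^1$ convergence of the DGPs, because the tails are uniformly sub-Gaussian. The posterior mean is bounded and the posterior of the slope has no atoms. Hence, for each $n$, the expectations in (a) and (b) are continuous functions of $(\theta_\circ,f_\circ)$.

For an integer $N$ and a rational $\kappa>\kappa_2$, the following sets are therefore open:

$$\mathcal U_{N,\kappa}=\big\{\exists m\ge N:\ m^\kappa\|E\hat\theta_m-\theta_\circ\|>N\big\},$$

$$\mathcal V_{N,\kappa}=\big\{\exists m\ge N:\ E\,\Pi(\theta^{(2)}\ge\theta_\circ^{(2)}-m^{-\kappa}\,|\,\text{data})<1/N\big\}.$$

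By Baire's theorem it suffices to show that $\mathcal U_{N,\kappa}$ is dense, and that $\mathcal V_{N,\kappa}$ is dense when $\beta<1$. We show that they contain points arbitrarily close to any $(\theta_*,f_*)$ with $\theta_*$ interior to $\Theta$ and $f_*\in\mathcal F$. Subtracting $w'\theta_*$ from $y$, we may take $\theta_*=0$. Constants may now depend on this point.

*Construction.* Fix $\beta'>\beta$ and $\nu\in(0,1)$. Let $B=\bar\mu/2$ and $s=B/J$, where the integer $J$ tends to infinity. Put

$$\Lambda=\log(1/s),\quad a=s^{\beta'},\quad T=s^\nu,\quad n=\lceil Ts^{-2-\zeta}a^{-2}\rceil,\quad H=na^2\Lambda^{-5-\zeta}.$$

Note that $\log n\asymp\Lambda$, and that $s^{-1-\zeta}=o(H)$ because $\nu<1$. Define the comb and the perturbed density

$$c_s(\epsilon)=\frac1J\sum_{i=1}^Jf_2\big(\epsilon;\tfrac12,(i-\tfrac12)s,s,s\big),\qquad f_0=(1-a)f_*+a\,c_s.\tag{10}$$

The comb is bounded uniformly in $s$ and has uniformly Gaussian tails. So $f_0$ is regular with a constant independent of $s$.

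Consider the path (3) with $\theta_0=0$ and $v=(0,1)'$. Its error densities are $f_t(\epsilon|x)=p_t(\epsilon+tx|x)$. By Lemma 1 below, $(\theta_t,f_t)$ belongs to $\Theta\times\mathcal D_\beta$ and converges to $(\theta_*,f_*)$, uniformly in $t\in[0,T]$.

*Part (a).* Take $\nu\le\beta'$. Lemma 3 below and (7) give $R_{\lceil n/2\rceil}(T)\ge H/2$ for small $s$. Lemma 2 gives $R_n(0)=o(H)$. Assumption A holds for every $r$, so we may choose $r$ with $\nu(r-1)>2\beta'-\nu$.

By (6) and (8), there are $t\in[0,T]$ and $m\in[n/2,n]$ with

$$\|E_t\hat\theta_m-\theta_t\|\ge\frac{cH}{nT}=c\,s^{2\beta'-\nu}\Lambda^{-5-\zeta}.$$

Up to a logarithmic factor, this is $n$ raised to the power $-(2\beta'-\nu)/(2\beta'+2+\zeta-\nu)$. The ratio tends to $\kappa_2$ as $\beta'\downarrow\beta$ and $\nu\uparrow\min\{\beta,1\}$. For suitable $\beta'$ and $\nu$, and all small $s$, we therefore have $(\theta_t,f_t)\in\mathcal U_{N,\kappa}$.

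*Part (b).* Take $\beta<\beta'<\nu<1$. Then $nT^2=o(H)$, so Lemma 2 gives $R_n(T)=o(H)$. With $Z_n=\log(p_T^n/\bar q_n)$ we have $E_TZ_n=R_n(T)$ and $E_T(Z_n)_-\le1$. Hence $P_T(Z_n>H/2)\to0$.

Let $\mathcal Q=\{|\theta^{(2)}|\ge T/2\}$ and let $A$ be the event from Lemma 3. Bayes' formula gives

$$E_T\,\Pi(\mathcal Q|\text{data})\le P_T(A^c)+P_T(Z_n>H/2)+e^{H/2}\int_{\mathcal Q}Q^n(A)\,d\Pi\longrightarrow0.$$

The true slope is $T$, while the posterior puts the slope below $T/2$. Now $T\asymp n^{-\nu/(2\beta'+2+\zeta-\nu)}$, and this exponent tends to $\kappa_2$ as $\beta',\nu\downarrow\beta$. For suitable $\beta'$ and $\nu$, and all small $s$, we have $n^{-\kappa}\le T/2$ and $(\theta_T,f_T)\in\mathcal V_{N,\kappa}$. $\square$

The three lemmas use the construction (10) and hold for all sufficiently small $s$.

**Lemma 1.** *For $t\in[0,T]$ we have $f_t\in\mathcal D_\beta$, and $\sup_{t\le T}\|f_t-f_*\|_{C^\beta}\to0$.*

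*Proof.* (Lemma 1)

The formulas for $f_*$, $\lambda_t$ and $f_t$ extend to $x\in[-1,2]$. The moment generating function $\int f_0(\epsilon|x)e^{\lambda\epsilon}d\epsilon$ has derivatives of each order in $(\lambda,x)$ that are bounded uniformly in $s$, for $|\lambda|\le1$. By the implicit function theorem, $\lambda_t\to0$ and the normalizing factor in (3) tends to one, together with all their derivatives in $x$.

The part of $f_t$ that comes from $f_*$ therefore converges to $f_*$ with all derivatives. The part that comes from the comb has derivatives of order $l$ bounded by $Cas^{-l}$. Its $C^\beta$ norm is thus $O(s^{\beta'-\beta})$, which tends to zero.

For each $z\in[-1,2]$, the density $f_t(\cdot|z)$ is a finite normal mixture with mean zero. Its scales are those of $f_0$. Its component means differ from those of $f_0$ by $O(T)$, so they lie in $(-\bar\mu,\bar\mu)$.

Lemma 1 of Pelenis (2012) states that a finite normal mixture with mean zero is a finite mixture of kernels $f_2$. Its proof forms the kernels from the same normal components, so here they belong to $\Xi$. For a finite uniform grid $\mathcal Z\subset[-1,2]$, the density

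$$\frac{\sum_{z\in\mathcal Z}\phi_h(x-z)f_t(\epsilon|z)}{\sum_{z\in\mathcal Z}\phi_h(x-z)}\tag{11}$$

is then of the form (1), since the factor $e^{-x^2/2h^2}$ cancels. First refine the grid, and then let $h\to0$. The function (11) converges to $f_t$ with all derivatives, uniformly on $\mathbb R\times[0,1]$.

Finally, (11) is bounded below by $ce^{-C\epsilon^2}$ with constants depending only on $f_*$. This gives the lower bound that defines $\mathcal F$ for large $|\epsilon|$. For bounded $\epsilon$, that bound follows from uniform closeness to $f_*$. Hence $f_t$ is a limit of members of $\mathcal F$. $\square$

**Lemma 2.** *For $t\in[0,T]$, $R_n(t)\le Cs^{-1-\zeta}+Cnt^2$.*

*Proof.* (Lemma 2)

Suppose $f_*$ has $k_*$ kernels with weights $\alpha_j(x)$. Then $f_0$ has the form (1) with $k_*(J+1)\le C/s$ kernels. For each $j$, take the original kernel with weight $(1-a)\alpha_j(x)$, and each comb kernel with weight $(a/J)\alpha_j(x)$. The slopes $\gamma_j$ are unchanged, and the intercepts are $O(\Lambda)$.

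Perturb all these parameters, and $\theta$, by at most $\eta=s^4/n$. The logarithm of each normal component changes by at most $C\eta s^{-3}(1+y^2)$. The logarithm of each weight changes by at most $C\eta$. On this neighborhood, therefore, $q\ge p_0\exp(-(1+y^2)/n)$.

Each kernel contributes a factor of at least $c\eta^6\exp(-Cs^{-\zeta}-C\Lambda^2)\ge\exp(-Cs^{-\zeta})$ to the prior probability of the neighborhood. Including the priors on $k$ and $\theta$, we obtain

$$\bar q_n\ge p_0^n\exp\Big(-Cs^{-1-\zeta}-\frac1n\sum_{i\le n}(1+y_i^2)\Big).$$

Take logarithms and expectations under $P_t$, and use (8). $\square$

**Lemma 3.** *Let $\mathcal Q$ be the whole parameter space if $\nu\le\beta'$, and let $\mathcal Q=\{|\theta^{(2)}|\ge T/2\}$ otherwise. For each $m\in[n/2,n]$ there is an event $A$ with $P_T^m(A)\to1$ and $\int_{\mathcal Q}Q^m(A)\,d\Pi\le e^{-H}$.*

*Proof.* (Lemma 3)

Put $\delta=a/\Lambda$. Call $q$ *near* if $\int|q-p_T|\le\delta$, and *far* otherwise.

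*Far densities.* This step is the usual testing argument of Ghosal et al. (2000). Let $k_n=na^2/\Lambda^4$. Let $\mathcal S$ be the set on which $k\le k_n$, all $|\rho_j|,|\gamma_j|\le n$, and all scales are at least $n^{-2/\zeta}$. The tail conditions on the prior give $\Pi(\mathcal S^c)\le Ce^{-ck_n}$.

Parametrize each kernel by its weight, two means and two scales. On $\mathcal S$, the map from parameters to $q\in L^1$ is Lipschitz with constant at most $n^C$. The far part of $\mathcal S$ is therefore covered by at most $\exp(Ck_n\Lambda)$ balls of radius $\delta/4$ with far centers $q_j$.

Let $A$ be the event that, for every $j$, the sample frequency of $\{q_j>p_T\}$ exceeds its $P_T$-probability by at most $\delta/8$. For $q$ in ball $j$, the $Q$-probability of this set exceeds its $P_T$-probability by at least $3\delta/8$. Hoeffding's inequality gives

$$P_T^m(A^c)\le\exp(Ck_n\Lambda-cn\delta^2)\to0,\qquad Q^m(A)\le e^{-cn\delta^2}$$

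for every far $q\in\mathcal S$. It remains to bound the prior probability of the near part of $\mathcal Q$.

*The coefficients of a near density.* Both $q$ and $p_T$ have uniformly sub-Gaussian tails. Splitting the integral at $|y|=C\sqrt\Lambda$ gives

$$c\|\theta-\theta_T\|\le\int_0^1|w(x)'(\theta-\theta_T)|\,dx\le\int|y|\,|q-p_T|\le Ca/\sqrt\Lambda.$$

Hence $\|\theta\|=o(1)$. If $\nu\le\beta'$, then $T\ge a$ and so $\theta^{(2)}\ge T/2$. In both cases a near member of $\mathcal Q$ has $u:=|\theta^{(2)}|\ge T/2$.

*A filter.* Let $\ell=s\Lambda$ and $W(z)=\phi_\ell(z)\cos(2\pi z/s)$, so that $\|W\|_1\le1$. With $\varsigma^2=\ell^2+\sigma^2$, a Gaussian integral gives

$$|W*\phi_\sigma(z)|\le\phi_\varsigma(z)\exp(-2\pi^2\Lambda^2\sigma^2/\varsigma^2).$$

If $\sigma>\ell$, or if $\sigma\le\ell$ and $|z|>\ell\Lambda$, this is at most $e^{-\Lambda^2/4}/\ell=o(a)$.

Call a kernel *narrow* if one of its scales is at most $\ell$. Call it *active at $e$* if it has a component with scale at most $\ell$ and mean within $\ell\Lambda$ of $e$. Convolving in $y$ and evaluating at $y=e+w(x)'\theta$, we get

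$$(W*q)(y|x)=\frac{\sum_{j\text{ active at }e}h_j(e)\,e^{\rho_j+\gamma_jx}}{\sum_{l=1}^k e^{\rho_l+\gamma_lx}}+o(a),\tag{12}$$

where $h_j=W*f_2(\cdot\,;\xi_j)$. The error is uniform in $e$, $x$ and the parameters.

We next filter the truth. The part of $p_T$ that comes from $f_*$ is a normal mixture with fixed scales, and contributes $o(a)$. The part that comes from the comb is $a\,c_s+o(a)$ uniformly, since $\lambda_T\to0$.

On $|y|\le B/2$, extending the comb periodically to the whole line changes $W*c_s$ by $o(1)$. By Poisson summation, the periodic comb is

$$\frac1{2B}\Big(1+2\sum_{l\ge1}(-1)^le^{-2\pi^2l^2}\cos\frac{2\pi ly}s\Big).$$

The filter multiplies the term with index $l\ge0$ by $\frac12\big(e^{-2\pi^2\Lambda^2(l-1)^2}+e^{-2\pi^2\Lambda^2(l+1)^2}\big)$. Therefore, uniformly in $x$ and $|y|\le B/2$,

$$(W*p_T)(y|x)=-a\Big(\frac{e^{-2\pi^2}}{2B}\cos\frac{2\pi y}s+o(1)\Big).\tag{13}$$

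*Counting kernels.* Let $q$ be a near member of $\mathcal Q$. Then $\int|W*(q-p_T)|\le a/\Lambda$. Change variables to $(e,x)$ and apply Markov's inequality. There is a set of $e\in[-B/4,B/4]$, of measure at least $B/4$, on which

$$\int_0^1\big|W*(q-p_T)\big|(e+w(x)'\theta\,|\,x)\,dx\le\frac{4a}{B\Lambda}.$$

Fix such an $e$. The integrand is at most $a/\sqrt\Lambda$ outside an exceptional set of $x$ with measure $o(1)$.

Along the line $y=e+w(x)'\theta$ we have $|y|\le B/2$. The cosine in (13) completes $\lfloor u/s\rfloor\to\infty$ periods as $x$ runs over $[0,1]$. It is at least $1/2$ on a third of each period, and at most $-1/2$ on another third. The exceptional set can cover a third of only a vanishing fraction of the periods.

By (12) and (13), the numerator in (12) thus takes both signs within each of at least $u/(2s)\ge T/(4s)$ disjoint periods. A real exponential sum that is not identically zero has fewer real zeros than terms (Pólya and Szegő, 1976, Part V, Problem 75). So at least $T/(4s)$ kernels are active at $e$.

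Each narrow kernel is active on a set of $e$ with measure at most $4s\Lambda^2$. Integrating over $e$ shows that the number of narrow kernels in $q$ is at least

$$N_0=\Big\lceil\frac{BT}{64s^2\Lambda^2}\Big\rceil.$$

*Prior probability.* Kernels are narrow independently, each with probability $\varpi\le C\exp(-c\ell^{-\zeta})$. Since $k$ is geometric, $E\binom{k}{N_0}\le C^{N_0}$. The near part of $\mathcal Q$ therefore has prior probability at most

$$(C\varpi)^{N_0}\le\exp\big(-cTs^{-2-\zeta}\Lambda^{-2-\zeta}\big)\le\exp\big(-cna^2\Lambda^{-2-\zeta}\big).$$

This bound, $\Pi(\mathcal S^c)$ and $e^{-cn\delta^2}$ are each below $e^{-H}/3$ for small $s$. Adding the three proves the lemma. $\square$
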